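\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\hR{\hat{\mathcal{R}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Proof of the Consistency of\\ Invariant Probabilistic Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Invariant probabilistic prediction (IPP) fits a predictive distribution to data from several environments by minimizing an average score plus a growing penalty on unequal risks. Henzi, Shen, Law and B\"uhlmann derive its consistency from a law of the iterated logarithm in Banach spaces, an analysis of the population regularization path, and two subsequence arguments. We give a half-page proof that uses only the weak law of large numbers for real random variables, dominated convergence, and one finite cover. It adapts Wald's argument by replacing the growing penalty weight, near each wrong parameter, with a constant. The proof yields the full theorem under weaker assumptions: first moments suffice, and the sampling error of the penalty needs to be controlled at the target parameter only. For the variance penalty and scores with finite variance, every diverging weight of order $o(n)$ gives consistency, and this range is sharp.
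\end{abstract}

\section{Introduction}
We consider the estimation of a predictive distribution for a real response $Y$, given covariates $X$, from samples collected in several environments. \citet{Henzi2025} propose to target the prediction with the smallest risk among those whose risk is the same in every environment. Their estimator, IPP, adds to the average empirical risk a penalty on the differences between the environment risks, with a weight $\lambda_n$ that tends to infinity. It generalizes the V-REx method of \citet{Krueger2021}.

The article of \citet{Henzi2025} has two theorems. The first, an impossibility result, motivates restricting the interventions and has a proof of a few lines. The second is the main guarantee for the method, namely its consistency, and this is the theorem whose proof we simplify. The original proof has four stages. A subsequence argument shows that the population minimizers converge as the weight grows. The law of the iterated logarithm of \citet{Ledoux1988} is invoked for uniform convergence of the empirical risks. The empirical and population minimum values are then compared, and a second subsequence argument identifies the limit of the estimator. We know of no other proof of the theorem. All our comments refer to the arXiv version of the article.

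Growing penalties have been studied for related problems. \citet[Proposition 3.4]{Geiersbach2025} treat stochastic programs with almost sure constraints, using an epigraphical law of large numbers to show that limit points are first feasible and then optimal. Their empirical penalty is exactly zero at the target, unlike that of IPP. \citet[Theorem 5.6]{Yang2026} prove consistency for a different invariance penalty under complexity conditions on the function class. They also proceed in two steps, starting with convergence of the penalty to zero. \citet{Lew2022} relax equality constraints on expectations instead of penalizing them, and use concentration inequalities for H\"older classes.

The argument closest to ours is the classical one of \citet{Wald1949}; see also \citet[Theorem 5.14]{Vaart1998}. From it we take the idea of excluding wrong parameters one small ball at a time and finishing with a finite cover. Wald's theorem itself does not apply, because the IPP criterion is not a sample average and contains a diverging weight. We deal with this through monotonicity in the weight, a standard device for penalty methods \citep{Fiacco1968}. The comparison of the criterion with its value at the target also appears in \citet{Geiersbach2025} and \citet{Yang2026}.

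Our contribution is to show that these elementary ideas prove the theorem in one pass. Each wrong parameter is already beaten by the target at some finite weight, and increasing the weight only raises the criterion there. The diverging weight therefore has to be analyzed at a single point. We need no regularization path, no subsequences, no separate feasibility step, and no limit theorem for random functions. The shorter proof also extends the admissible weights for the variance penalty from $O\{(n/\log n)^{1/2}\}$ to $o(n)$. All proofs are in Appendix \ref{sec:proofs}.

\section{Background and setup}

\subsection{Model for heterogeneous data}
As in \citet{Henzi2025}, environment $e$ is generated by
\begin{equation} \label{eq:environments}
    X^e = g^e(\varepsilon_X), \quad Y^e \leftarrow f^*(X^e, \varepsilon_Y), \quad e = 1, \dots, E,
\end{equation}
where $g^e$ describes an intervention on the covariates and the noise variables may be dependent. The intervention $\mathrm{do}(X = x)$ sets the covariates to the constant $x$, and $\pi^*_{y|x}$ denotes the resulting law of the response $f^*(x, \varepsilon_Y)$. From environment $e$ we observe independent copies $(X_i^e, Y_i^e)$, $i = 1, \dots, n_e$, of $(X^e, Y^e)$. The consistency proof uses neither the structure of \eqref{eq:environments} nor independence between environments.

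\subsection{Scoring rules and invariance}
A scoring rule assigns a loss $S(G,y) \in [-\infty, \infty]$ to a distribution $G$ and an outcome $y$. It is strictly proper on a class of distributions if
\[
    \bbE_{Y \sim F}\{S(F,Y)\} < \bbE_{Y \sim F}\{S(G,Y)\}
\]
for all $F \neq G$ in the class \citep{Gneiting2007}. An example is the logarithmic score, the negative log-density of $G$ at $y$. A probabilistic prediction is a Markov kernel $x \mapsto \pi_{y|x}$ with values in the class, and its risk under a law $P$ of $(X,Y)$ is $\bbE_P\{S(\pi_{y|X}, Y)\}$. It is $(S, \cP)$-invariant if the risk has the same finite value for all $P \in \cP$.

\subsection{Impossibility under arbitrary interventions}
We recall why the interventions have to be restricted.

\begin{theorem}[\citealp{Henzi2025}] \label{thm:impossibility}
Let $f^*(x, \varepsilon_Y) = \mu^*(x_1) + \sigma^*(x_2)\varepsilon_Y$, where $\varepsilon_Y \sim \cN(0,1)$, $\mu^*$ maps $\bbR$ onto $\bbR$, and $\sigma^*$ maps $\bbR$ onto $(0,\infty)$. If $\cP$ includes the law under $\mathrm{do}(X = x)$ for every $x \in \bbR^2$, then $\pi^*_{y|\cdot}$ is not $(S,\cP)$-invariant for any strictly proper $S$.
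\end{theorem}

The original proof writes $\cN(0,2)$ as a mixture of Gaussians with unit variance. For completeness, Appendix \ref{sec:proof_impossibility} condenses it to one display. We claim no new idea for that result and do not use it below.

\section{Consistency of invariant probabilistic prediction} \label{sec:ipp}
Let $\pi_{y|\cdot,\theta}$, $\theta \in \Theta \subset \bbR^d$, be the candidate predictions. The scores, empirical risks and risks are
\[
    s_i^e(\theta) = S(\pi_{y|X_i^e,\theta}, Y_i^e), \qquad
    \hR^e(\theta) = \frac{1}{n_e}\sum_{i=1}^{n_e} s_i^e(\theta), \qquad
    \cR^e(\theta) = \bbE\{s_1^e(\theta)\}.
\]
We collect them in the vectors $\hR = (\hR^1, \dots, \hR^E)$ and $\cR = (\cR^1, \dots, \cR^E)$, and call $\theta$ invariant if the entries of $\cR(\theta)$ are equal.

\begin{definition}[IPP; \citealp{Henzi2025}]
Let $\omega^1, \dots, \omega^E \geq 0$ sum to one, and let $D\colon \bbR^E \to [0,\infty)$ be continuous and vanish exactly on the vectors with equal entries. For $\lambda \geq 0$, put
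\[
    h_\lambda(v) = \sum_{e=1}^E \omega^e v_e + \lambda D(v), \quad v \in \bbR^E.
\]
An IPP estimator $\hat\theta(\lambda)$ is any minimizer of $\theta \mapsto h_\lambda\{\hR(\theta)\}$ over $\Theta$.
\end{definition}

\begin{theorem} \label{thm:consistency}
In the setting above, suppose that
\begin{enumerate}
    \item some $\theta^* \in \Theta$ is invariant with common risk $r^*$, and every other invariant parameter has common risk greater than $r^*$; \label{it:ident}
    \item $n := \min(n_1, \dots, n_E) \to \infty$; \label{it:size}
    \item $\Theta$ is compact; \label{it:compact}
    \item $\theta \mapsto S(\pi_{y|x,\theta}, y)$ is continuous for every $(x,y)$; \label{it:cont}
    \item $\bbE\{\sup_{\theta \in \Theta}|s_1^e(\theta)|\} < \infty$ for every $e$; \label{it:moment}
    \item $\lambda_n \to \infty$ and $\lambda_n D\{\hR(\theta^*)\} = o_P(1)$. \label{it:reg}
\end{enumerate}
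Then $\hat\theta(\lambda_n) \to \theta^*$ in probability. If also, for a given $x$,
\begin{enumerate}
    \setcounter{enumi}{6}
    \item $\theta \mapsto \pi_{y|x,\theta}$ is continuous for some topology on distributions, \label{it:pcont}
\end{enumerate}
then $\pi_{y|x,\hat\theta(\lambda_n)} \to \pi_{y|x,\theta^*}$ in probability in that topology.
\end{theorem}

By Assumption \ref{it:moment}, all scores are finite outside a null set, which we discard. The criterion is then continuous on a compact set, so minimizers exist. Suprema over parameters are measurable, since they can be taken over countable dense subsets. The proof controls all minimizers at once, so the choice among them is immaterial.

Theorem \ref{thm:consistency} contains the consistency theorem of \citet[Section 4]{Henzi2025}. Assumptions \ref{it:ident}--\ref{it:cont} and \ref{it:pcont} are theirs. In place of Assumptions \ref{it:moment} and \ref{it:reg}, they require
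\begin{gather}
    \bbE\Big\{\sup_{\theta \in \Theta} s_1^e(\theta)^2\Big\} \leq B < \infty, \quad e = 1, \dots, E, \label{eq:old_moment} \\
    \lambda_n \to \infty, \qquad \sup_{\theta \in \Theta} \lambda_n \big|D\{\hR(\theta)\} - D\{\cR(\theta)\}\big| = o_P(1). \label{eq:old_reg}
\end{gather}
Condition \eqref{eq:old_moment} implies Assumption \ref{it:moment} by the Cauchy--Schwarz inequality. Condition \eqref{eq:old_reg} implies Assumption \ref{it:reg} on setting $\theta = \theta^*$, because $D\{\cR(\theta^*)\} = 0$.

Assumption \ref{it:reg} concerns only $E$ sample means and is easy to check. The penalty used in practice is the variance,
\begin{equation} \label{eq:variance}
    D(v) = \frac{1}{E^2}\sum_{1 \leq i < j \leq E}(v_i - v_j)^2 = \min_{m \in \bbR} \frac{1}{E}\sum_{e=1}^E (v_e - m)^2.
\end{equation}

\begin{corollary} \label{cor:variance}
Let $D$ be given by \eqref{eq:variance}. Suppose that Assumptions \ref{it:ident}--\ref{it:moment} hold and that each $s_1^e(\theta^*)$ has finite variance. If $\lambda_n \to \infty$ and $\lambda_n = o(n)$, then Assumption \ref{it:reg} holds, and Theorem \ref{thm:consistency} applies.
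\end{corollary}

The corresponding corollary of \citet{Henzi2025} assumes \eqref{eq:old_moment} and $\lambda_n = O\{(n/\log n)^{1/2}\}$.

\section{Examples} \label{sec:examples}
The following examples are not needed for the proof of Theorem \ref{thm:consistency}. Both use the logarithmic score, the penalty \eqref{eq:variance}, and $E = 2$ independent samples of size $n$, so that $D(v) = (v_1 - v_2)^2/4$. We take $f^*(x, \varepsilon_Y) = \varepsilon_Y$ and predictions that ignore $x$. Every parameter is then invariant.

\begin{example}[The range of weights is sharp] \label{ex:sharp}
Let $\varepsilon_Y$ have density $2y$ on $(0,1)$. Let $\Theta = \{0,1\}$, where $\theta = 0$ predicts this density and $\theta = 1$ predicts the uniform density. Assumptions \ref{it:ident}--\ref{it:moment} and \eqref{eq:old_moment} hold with $\theta^* = 0$, but $\hat\theta(\lambda_n)$ is inconsistent for every sequence $\lambda_n$ that is not $o(n)$.
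\end{example}

\begin{example}[Uniform control of the penalty can fail] \label{ex:uniform}
Let $\varepsilon_Y$ be uniform on $(0,1)$. For $k \geq 3$, put
\[
    a_k = \frac{1}{2 + \log\log k}, \qquad \rho_k(y) = (-1)^{\lfloor 2^k y\rfloor}.
\]
Let $\Theta = \{0\} \cup \{a_k : k \geq 3\}$, where $\theta = 0$ predicts the uniform density and $\theta = a_k$ predicts the density $1 + a_k\rho_k$ on $(0,1)$. Assumptions \ref{it:ident}--\ref{it:pcont} and \eqref{eq:old_moment} hold with $\theta^* = 0$ for every $\lambda_n \to \infty$, so IPP is consistent. However, with probability tending to one,
\begin{equation} \label{eq:slow}
    \sup_{\theta \in \Theta}\big|D\{\hR(\theta)\} - D\{\cR(\theta)\}\big| \geq \{2 + \log(n\log 5)\}^{-2}.
\end{equation}
Hence \eqref{eq:old_reg} fails for $\lambda_n = n^{\gamma}$, for every $\gamma > 0$.
\end{example}

Example \ref{ex:uniform} shows that Assumption \ref{it:reg} is strictly weaker than \eqref{eq:old_reg}. It also shows that continuity and \eqref{eq:old_moment} give no polynomial rate of uniform convergence for the empirical risks. This affects two statements in \citet{Henzi2025}. First, the iterated logarithm rate in their proof is not available in this generality, although there the uniform law of large numbers \citep{Jennrich1969} could be used instead. Second, their corollary asserts \eqref{eq:old_reg} for a range of weights that includes $n^{1/4}$, which needs further assumptions. The consistency asserted in that corollary is nevertheless true, by Corollary \ref{cor:variance}.

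\section{Discussion}
The consistency of IPP requires no more probability theory than Wald's proof for maximum likelihood. Away from the target, only a lower bound on the criterion is needed, and a fixed penalty weight supplies it. At the target, the weighted penalty has to vanish, and this is the only constraint on the growth of $\lambda_n$. Like the original theorem, ours gives no rate of convergence for the estimator and does not cover the test-based choice of $\lambda$ proposed by \citet{Henzi2025}.

\appendix
\section{Proofs} \label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:impossibility}} \label{sec:proof_impossibility}
\begin{proof}
Invariance and surjectivity would give a finite $c$ with $\bbE_{Y \sim F}\{S(F,Y)\} = c$ for every nondegenerate Gaussian $F$. Write $G = \cN(0,2) = \int \cN(z,1)\,\varphi(z)\,dz$, with $\varphi$ the standard normal density. Since $c$ is finite, $S(G,\cdot)$ is $G$-integrable. Fubini's theorem and strict propriety then give the contradiction
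\[
    c = \bbE_{Y \sim G}\{S(G,Y)\} = \int \bbE_{Y \sim \cN(z,1)}\{S(G,Y)\}\,\varphi(z)\,dz > \int c\,\varphi(z)\,dz = c. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:consistency}}
\begin{proof}
The weak law of large numbers and Assumption \ref{it:reg} give
\begin{equation} \label{eq:target}
    h_{\lambda_n}\{\hR(\theta^*)\} \overset{P}{\longrightarrow} r^*.
\end{equation}

Fix $\theta \neq \theta^*$. By Assumption \ref{it:ident}, either $D\{\cR(\theta)\} > 0$, or the entries of $\cR(\theta)$ are equal and exceed $r^*$. In both cases there are constants $\lambda \geq 0$ and $c$ with $h_\lambda\{\cR(\theta)\} > c > r^*$. As $h_\lambda$ is continuous, there is $\eta > 0$ such that
\begin{equation} \label{eq:cube}
    h_\lambda(v) > c \quad \text{whenever} \quad \max_e |v_e - \cR^e(\theta)| < \eta.
\end{equation}

For an open ball $U$ of $\Theta$ centred at $\theta$, let $W_i^e = \sup_{t \in U}|s_i^e(t) - s_i^e(\theta)|$. By Assumptions \ref{it:cont} and \ref{it:moment} and dominated convergence, $\bbE(W_1^e) \to 0$ as the radius shrinks. Fix $U$ such that $\bbE(W_1^e) < \eta$ for all $e$. By the triangle inequality and the weak law of large numbers, for every $e$,
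\begin{equation} \label{eq:ball}
    \sup_{t \in U}|\hR^e(t) - \cR^e(\theta)|
    \leq \frac{1}{n_e}\sum_{i=1}^{n_e} W_i^e + |\hR^e(\theta) - \cR^e(\theta)|
    \overset{P}{\longrightarrow} \bbE(W_1^e) < \eta.
\end{equation}
Since $D \geq 0$ and eventually $\lambda_n \geq \lambda$, it follows from \eqref{eq:target}--\eqref{eq:ball} that, with probability tending to one,
\[
    h_{\lambda_n}\{\hR(t)\} \geq h_\lambda\{\hR(t)\} > c > h_{\lambda_n}\{\hR(\theta^*)\} \quad \text{for all } t \in U.
\]
On this event, $U$ contains no minimizer.

For any $\delta > 0$, finitely many such balls cover the compact set $\{\theta \in \Theta : \|\theta - \theta^*\| \geq \delta\}$. So with probability tending to one, every minimizer lies within $\delta$ of $\theta^*$. The second assertion follows from Assumption \ref{it:pcont}, because the preimage of any neighbourhood of $\pi_{y|x,\theta^*}$ contains a ball around $\theta^*$.
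\end{proof}

\subsection{Proof of Corollary \ref{cor:variance}}
\begin{proof}
Taking $m = r^*$ in \eqref{eq:variance} gives
\[
    \bbE\big[\lambda_n D\{\hR(\theta^*)\}\big]
    \leq \frac{\lambda_n}{E}\sum_{e=1}^E \frac{\mathrm{Var}\{s_1^e(\theta^*)\}}{n_e}
    = O(\lambda_n/n) \to 0,
\]
and Markov's inequality yields Assumption \ref{it:reg}.
\end{proof}

\subsection{Proofs for Examples \ref{ex:sharp} and \ref{ex:uniform}}
In both examples, $\theta = 0$ is the only parameter that predicts the true distribution. Assumption \ref{it:ident} therefore follows from strict propriety.

\begin{proof}[Proof for Example \ref{ex:sharp}]
At $\theta = 1$ all scores are zero, and so is the criterion. At $\theta = 0$ the score $-\log(2Y)$ has mean $r^* = 1/2 - \log 2 < 0$ and variance $1/4$, because $-\log Y$ is exponential with rate $2$. As $\Theta$ is finite, the stated assumptions hold. By the central limit theorem, $nD\{\hR(0)\}$ converges in distribution to $Z^2/8$, where $Z \sim \cN(0,1)$.

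If $\lambda_n$ is not $o(n)$, then $\lambda_n \geq \kappa n$ along a subsequence, for some $\kappa > 0$. Along this subsequence,
\[
    \bbP\{\hat\theta(\lambda_n) = 1\} \geq \bbP\big[h_{\kappa n}\{\hR(0)\} > 0\big] \longrightarrow \bbP(r^* + \kappa Z^2/8 > 0) > 0. \qedhere
\]
\end{proof}

\begin{proof}[Proof for Example \ref{ex:uniform}]
The $a_k$ are less than $1/2$ and decrease strictly to $0$. So $\Theta$ is compact, its only accumulation point is $0$, and the scores on $(0,1)$ are at most $\log 2$ in absolute value. The densities $1 + a_k\rho_k$ converge uniformly to $1$, and outside $(0,1)$ the score does not depend on $\theta$. This gives Assumption \ref{it:cont}, and Assumption \ref{it:pcont} in total variation. Assumption \ref{it:reg} holds because $\hR(0) = (0,0)$.

The variables $\rho_k(Y_i^e)$ encode binary digits of independent uniform variables, so they are independent symmetric signs. Thus the events
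\[
    A_k = \{\rho_k(Y_i^1) = 1 \text{ and } \rho_k(Y_i^2) = -1 \text{ for all } i \leq n\}
\]
are independent, each with probability $4^{-n}$. Some $A_k$ with $3 \leq k \leq 5^n$ occurs with probability $1 - (1 - 4^{-n})^{5^n - 2} \to 1$. For such a $k$,
\[
    D\{\hR(a_k)\} = \frac{1}{4}\Big(\log\frac{1 + a_k}{1 - a_k}\Big)^2 \geq a_k^2 \geq \{2 + \log(n\log 5)\}^{-2},
\]
whereas $D\{\cR(a_k)\} = 0$. This proves \eqref{eq:slow}.
\end{proof}

\end{document}
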